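\documentclass[12pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sign}
\newcommand{\F}{\mathcal{F}_\psi}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\title{Order-preserving measures of skewness and dispersion based on M-quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectile skewness preserves the convex transformation order, and interexpectile ranges preserve the dilation and dispersive orders \citep{ek23}. We determine how far these facts extend to the M-quantiles generated by a fixed odd, increasing score function $\psi$, on which no smoothness is imposed. The first two admit no new cases, even at a single choice of levels: M-quantile skewness preserves the convex transformation order only for quantiles and expectiles, and an M-quantile range preserves the dilation order only for expectiles. The third does extend. If $\psi$ grows subexponentially, all central ranges preserve the dispersive order if, and only if, $\psi$ generates the quantiles or has a log-concave derivative. This includes Huber quantiles, but excludes pseudo-Huber quantiles and all $L^p$-quantiles with $p\neq1,2$. An example shows that the growth condition is sharp. As an application, we obtain robust scale measures which connect the interexpectile range with the interquantile range.
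\end{abstract}

{\bfseries Keywords:} M-quantile, expectile, Huber quantile, convex transformation order, dispersive order, dilation order, log-concavity.

\section{Introduction}

The M-quantiles $m_X(\alpha)$ of \cite{bc} place quantiles and expectiles in one family, indexed by a score function $\psi$. This family contains the $L^p$-quantiles \citep{chen,dgs} and the Huber quantiles \citep{taggart}, both of which are used as compromises between the two classical cases. Differences and ratios of M-quantiles are therefore obvious candidates for measuring dispersion and skewness.

In the framework of \cite{zwet}, \cite{bl} and \cite{oja}, such candidates are judged by the stochastic orders they respect. A scale measure $\delta$ has to fulfil
\begin{enumerate}
\item[D1.] $\delta(cX+d)=|c|\,\delta(X)$ for $c\ne0$ and $d\in\mathbb R$;
\item[D2.] $\delta$ is increasing in the dispersive order.
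\end{enumerate}
The corresponding requirements for a skewness measure $\gamma$ are
\begin{enumerate}
\item[S1.] $\gamma(cX+d)=\gamma(X)$ for $c>0$ and $d\in\mathbb R$;
\item[S2.] $\gamma(-X)=-\gamma(X)$;
\item[S3.] $\gamma$ is increasing in the convex transformation order.
\end{enumerate}

For quantile skewness, S3 is classical \citep{gm}. For expectile skewness, it was conjectured by \cite{ek22} and proved by \cite{ek23}. The latter paper also characterizes the dilation order by interexpectile distances and deduces D2 for them; related results are due to \cite{bellini}, \cite{bfww}, \cite{zzh} and \cite{ct}. For general score functions, the results known to us concern one M-quantile at a time. \cite{bellini} showed that expectiles are essentially the only generalized quantiles which respect the increasing convex order. \cite{bkmr} showed that positive homogeneity leads to power functions, and coherence to expectiles. These theorems do not decide the behaviour of differences or ratios, in which the defects of the individual terms might cancel.

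The purpose of this paper is to find the score functions for which the three order properties of expectiles remain true. We consider a fixed $\psi$ which is odd, increasing and positive on $(0,\infty)$, with no auxiliary scale estimate, and continuous distributions supported on an interval. The answers are as follows.
\begin{itemize}
\item If M-quantile skewness preserves the convex transformation order at one triple of levels, the M-quantiles are quantiles or expectiles (Theorem \ref{th-skew}).
\item If $\psi$ grows subexponentially, the ranges $m_X(1-\alpha)-m_X(\alpha)$, $0<\alpha<1/2$, all preserve the dispersive order exactly when $\psi$ is a multiple of the sign function or has a log-concave derivative (Theorem \ref{th-disp}). This characterization fails once any positive exponential growth rate is admitted (Proposition \ref{prop-sinh}).
\item If one M-quantile range preserves the dilation order, the M-quantiles are expectiles (Theorem \ref{th-dil}).
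\end{itemize}
Thus, for measuring dispersion, Huber quantiles are a valid passage from quantiles to expectiles, whereas $L^p$-quantiles are not. For measuring skewness, no score function provides such a passage.

Section \ref{sec-pre} contains definitions and two auxiliary results. Skewness is treated in Section \ref{sec-skew}, and the two dispersion orders in Section \ref{sec-disp}. Section \ref{sec-ex} applies the results to specific score functions. In Section \ref{sec-scale}, we turn the order-preserving ranges into scale measures.

\section{Preliminaries}\label{sec-pre}

The words increasing and decreasing are used in the weak sense. A \emph{score function} is an odd, increasing function $\psi:\mathbb R\to\mathbb R$ with $\psi(x)>0$ for $x>0$. It may have jumps and flat parts. For $\alpha\in(0,1)$, put
\[
\psi_\alpha(x)=\begin{cases}\alpha\,\psi(x),&x\ge0,\\(1-\alpha)\,\psi(x),&x<0,\end{cases}
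\qquad \Lambda_{X,\alpha}(t)=E\psi_\alpha(X-t).
\]
Let $\F$ be the class of distributions which have no atoms, whose support is an interval, and which satisfy $E|\psi(X-t)|<\infty$ for all $t$. We do not distinguish in notation between a random variable and its distribution.

For $X\in\F$, the function $\Lambda_{X,\alpha}$ is continuous and decreasing and takes both signs. Its zeros lie in the interior of the support. There cannot be two zeros $t<t'$, because $\psi_\alpha(X-t)>0>\psi_\alpha(X-t')$ on $\{t<X<t'\}$. The unique zero is the \emph{M-quantile} $m_X(\alpha)$. It is strictly increasing in $\alpha$, and
\begin{equation}\label{equiv}
m_{X+d}(\alpha)=m_X(\alpha)+d,\qquad m_{-X}(\alpha)=-m_X(1-\alpha).
\end{equation}
Positive multiples of $\psi$ generate the same M-quantiles. The choice $\psi(x)=\sgn(x)|x|^{p-1}$, $p\ge1$, gives the $L^p$-quantiles. These are the quantiles for $p=1$ and the expectiles of \cite{np} for $p=2$.

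We need the following orders \citep[see][]{ss}.

\begin{definition}
\begin{enumerate}
\item[(i)] Convex transformation order: $X\le_cY$ if $F_Y^{-1}\circ F_X$ is convex on the interior of the support of $X$.
\item[(ii)] Dispersive order: $X\le_{disp}Y$ if $F_Y^{-1}-F_X^{-1}$ is increasing on $(0,1)$.
\item[(iii)] Convex and dilation orders, for integrable variables: $X\le_{cx}Y$ if $E\phi(X)\le E\phi(Y)$ for all convex $\phi$, and $X\le_{dil}Y$ if $X-EX\le_{cx}Y-EY$.
\end{enumerate}
\end{definition}

A functional \emph{preserves} an order if it is increasing with respect to that order on $\F$. All our necessity proofs use only bounded members of $\F$.

It is convenient to build examples from discrete distributions and to smooth them afterwards. Let $X$ be bounded with quantile function $q$, extended by $q(p)=q(1-)$ for $p\ge1$. Denote by $X^{(n)}$ a variable with quantile function
\[
p\mapsto \frac pn+n\int_p^{p+1/n}q(s)\,ds .
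\]
The $X^{(n)}$ belong to $\F$, are uniformly bounded, and converge to $X$ in distribution. Moreover, $X\le_{disp}Y$ implies $X^{(n)}\le_{disp}Y^{(n)}$.

\begin{lemma}\label{lem-approx}
Let $X_n\in\F$ be uniformly bounded and converge in distribution to $X$. If $\Lambda_{X,\alpha}(t)>0$, then $\liminf m_{X_n}(\alpha)\ge t$. If $\Lambda_{X,\alpha}(t)<0$, then $\limsup m_{X_n}(\alpha)\le t$.
\end{lemma}

\begin{proof}
For all but countably many $t'$, no jump of $\psi_\alpha(\cdot-t')$ is an atom of $X$, and so $\Lambda_{X_n,\alpha}(t')\to\Lambda_{X,\alpha}(t')$. Let such $t'$ approach $t$ from the left in the first case, and from the right in the second.
\end{proof}

We also use the familiar influence function of an M-functional \citep{hampel}, in a form which needs no regularity of $\psi$. For $c>0$, let $F_c$ be the triangular distribution with density $f_c(x)=(c-|x|)_+/c^2$. Let $\mathcal C$ be the convex class of atomless distributions whose support is a compact interval containing $0$.

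\begin{lemma}\label{lem-if}
Let $t=m_{F_c}(\alpha)$. There is a constant $N>0$ such that, for every $G\in\mathcal C$,
\[
m_{(1-\varepsilon)F_c+\varepsilon G}(\alpha)=t+\frac{\varepsilon}{N}\int\psi_\alpha(x-t)\,dG(x)+o(\varepsilon),\qquad\varepsilon\downarrow0 .
\]
\end{lemma}

\begin{proof}
Since $f_c$ is Lipschitz, $\Lambda_{F_c,\alpha}(s)=\int\psi_\alpha(y)f_c(s+y)\,dy$ is differentiable. Its derivative at $t$ is $-N$, where
\[
N=c^{-2}\int_0^c\{\psi_\alpha(x-t)-\psi_\alpha(-x-t)\}\,dx .
\]
This is positive because $|t|<c$. The M-quantile $t_\varepsilon$ of the mixture tends to $t$ by Lemma \ref{lem-approx}. The claim follows from $(1-\varepsilon)\Lambda_{F_c,\alpha}(t_\varepsilon)+\varepsilon\Lambda_{G,\alpha}(t_\varepsilon)=0$ and the continuity of $\Lambda_{G,\alpha}$.
\end{proof}

If $G$ is any atomless distribution with compact support and $G_0$ is uniform on a sufficiently large interval, then $G_0$ and $(G+G_0)/2$ belong to $\mathcal C$. We refer to this device as \emph{mixing}.

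\section{M-quantile skewness}\label{sec-skew}

Fix levels $0<u_1<u_2<u_3<1$ with odds $k_i=u_i/(1-u_i)$, and define
\[
\gamma(X)=\frac{m_X(u_3)-2m_X(u_2)+m_X(u_1)}{m_X(u_3)-m_X(u_1)} .
\]
For the levels $(\alpha,1/2,1-\alpha)$, this is the usual quantile skewness if $\psi=\sgn$, and the measure $\tilde s_2(\alpha)$ of \cite{ek22} if $\psi(x)=x$.

We begin with S1. A ratio could be scale invariant although its terms are not scale equivariant. The following result shows that this does not happen here.

\begin{proposition}\label{prop-power}
If $\gamma(cX)=\gamma(X)$ for all $c>0$ and all bounded $X\in\F$, then $\psi(x)=\psi(1)\sgn(x)|x|^r$ for some $r\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1: $\psi$ is continuous on $(0,\infty)$.}
Write $t_i(c)=m_{F_c}(u_i)$. The partial derivatives of $\gamma$ with respect to the three M-quantiles do not vanish. By Lemma \ref{lem-if}, the derivative of $\gamma((1-\varepsilon)F_c+\varepsilon G)$ at $\varepsilon=0$ is therefore $\int\Phi_c\,dG$, where
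\[
\Phi_c(x)=\sum_{i=1}^3a_i(c)\,\psi_{u_i}(x-t_i(c)),\qquad a_i(c)\ne0 .
\]
Scale invariance gives $\int\Phi_c(cx)\,dG(x)=\int\Phi_1\,dG$ for $G\in\mathcal C$ and, by mixing, for every uniform distribution $G$. Hence $\Phi_c(cx)=\Phi_1(x)$ almost everywhere. The countable sets $S_c=\{x:\Phi_c(x-)\ne\Phi_c(x+)\}$ thus satisfy $S_c=cS_1$.

Let $J$ be the countable, symmetric set of jump points of $\psi$, and suppose that it contains some $a>0$. The function $t_3(c)-t_1(c)$ is continuous and positive and tends to $0$ as $c\to0$. The differences $t_2(c)-t_1(c)$ and $t_2(c)-t_3(c)$ are fixed nonzero multiples of it. Consequently, there are uncountably many $c$ for which neither difference belongs to $J-J$. For such $c$, only the middle term of $\Phi_c$ jumps at the points $t_2(c)\pm a$, so both points lie in $S_c$. It follows that $2a/c\in S_1-S_1$. This is possible for only countably many $c$, a contradiction.

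\emph{Step 2: Bernoulli variables.}
For $c>0$, the function
\[
R_c(t)=\frac{\psi(ct)}{\psi(c(1-t))},\qquad 0<t<1,
\]
is positive, continuous and increasing, with $R_c(1/2)=1$. It is therefore the quantile function of a distribution on $(0,\infty)$ whose support is an interval, possibly degenerate, containing $1$. Let $H_c$ be the cdf of this distribution.

Let $Z$ be a Bernoulli variable with $P(Z=1)/P(Z=0)=\rho$. Then $\Lambda_{cZ,u_i}(ct)$ is positive for $t\le0$, is negative for $t\ge1$, and has the sign of $k_i\rho-R_c(t)$ in between. If $H_c$ is continuous at $k_i\rho$, Lemma \ref{lem-approx} yields
\[
m_{cZ^{(n)}}(u_i)/c\to H_c(k_i\rho).
\]
The middle M-quantile of $cZ^{(n)}$ is a convex combination of the outer two, with weights $(1\pm\gamma(Z^{(n)}))/2$ which do not depend on $c$. Fix $c$ and put $H=(H_1,H_c)$. Passing to a subsequence, we obtain
\begin{equation}\label{meanvalue}
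H(k_2\rho)=\lambda H(k_1\rho)+(1-\lambda)H(k_3\rho)\quad\text{for some }\lambda=\lambda(\rho)\in[0,1],
\end{equation}
for all but countably many $\rho$. One-sided limits extend \eqref{meanvalue} to every $\rho>0$, both for $H$ and for its left-continuous version.

\emph{Step 3: a maximum principle.}
Suppose that $D=H_c-H_1$ is not identically zero. Since $D$ tends to $0$ at $0$ and at $\infty$, the supremum of $|D|$ is attained by the right-continuous or the left-continuous version. We work with that version, and let $k_2\rho$ be a maximum point.

If $\lambda=1$ in \eqref{meanvalue}, both cdf's are constant on $[k_1\rho,k_2\rho]$. As both supports are intervals containing $1$, the two cdf's are then both $0$ or both $1$ there. This contradicts $D(k_2\rho)\ne0$. Hence $\lambda<1$, and \eqref{meanvalue} shows that $k_3\rho$ is a maximum point too. Iteration gives maximum points tending to infinity, which is impossible.

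Thus $R_c=R_1$ for every $c>0$. For $x,y>0$, the ratio $\psi(x)/\psi(y)=R_{x+y}(x/(x+y))$ consequently depends only on $x/y$. So $\psi/\psi(1)$ is multiplicative and increasing on $(0,\infty)$, and hence a power with exponent $r\ge0$.
\end{proof}

We can now show that the skewness theorem of \cite{ek23} has no analogue for any further score function.

\begin{theorem}\label{th-skew}
Let $\psi$ be a score function. If $\gamma$ preserves $\le_c$ for one triple $u_1<u_2<u_3$, then $\psi$ is a multiple of the sign function or of the identity. For the triples $(\alpha,1/2,1-\alpha)$, $0<\alpha<1/2$, the converse holds as well.
\end{theorem}

\begin{proof}
The converse is due to \cite{gm} for quantiles and to \citet[Thm.~5]{ek23} for expectiles.

Let $\gamma$ preserve $\le_c$. Since $X\le_ccX\le_cX$, Proposition \ref{prop-power} allows us to assume $\psi(x)=\sgn(x)|x|^r$. Suppose that $r>0$ and put $s=1/r$. As $\psi$ is continuous and strictly increasing, the M-quantiles and $\gamma$ are well defined for every bounded non-degenerate variable.

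For $z,M>0$, let $W_{z,M}$ take the values $-z^sM$, $0$, $M$ with probabilities proportional to $M^{-r}$, $1$, $M^{-r}$. If $z<z'$, then $W_{z,M}$ is distributed as $T(W_{z',M})$, where $T(x)=\max\{x,(z/z')^sx\}$ is convex and strictly increasing. From $W_{z',M}^{(n)}\le_cT(W_{z',M}^{(n)})$ and Lemma \ref{lem-approx}, we get $\gamma(W_{z',M})\le\gamma(W_{z,M})$.

As $M\to\infty$,
\[
\Lambda_{W_{z,M},\alpha}(t)\to\alpha-(1-\alpha)z+\psi_\alpha(-t).
\]
The limit is strictly decreasing in $t$. Hence the M-quantile with odds $k=\alpha/(1-\alpha)$ converges to its zero, which is
\begin{equation}\label{tz}
t_z(k)=\begin{cases}(k-z)^s,&z\le k,\\-(z/k-1)^s,&z>k.\end{cases}
\end{equation}
Therefore $\gamma(W_{z,M})\to(\Gamma(z)-1)/(\Gamma(z)+1)$, and the function
\[
\Gamma(z)=\frac{t_z(k_3)-t_z(k_2)}{t_z(k_2)-t_z(k_1)}
\]
must be decreasing in $z$.

Let $s>1$ and $0<z<z'<k_1$. The ratio of the derivatives of $t_{z'}$ and $t_z$ is $\{(k-z')/(k-z)\}^{s-1}$, which is strictly increasing on $[k_1,k_3]$. Hence $\Gamma(z')>\Gamma(z)$, a contradiction.

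Let $s<1$. When $z$ moves from $k_2$ to $k_2-\varepsilon$, the value $t_z(k_2)$ increases by $\varepsilon^s$, whereas $t_z(k_1)$ and $t_z(k_3)$ change by $O(\varepsilon)$. Thus $\Gamma(k_2-\varepsilon)<\Gamma(k_2)$ for small $\varepsilon$, again a contradiction. Only $r=1$ remains.
\end{proof}

\section{M-quantile ranges and dispersion orders}\label{sec-disp}

For $0<u<v<1$, we write
\[
\M_{u,v}(X)=m_X(v)-m_X(u),\qquad K(u,v)=\frac{v(1-u)}{u(1-v)}>1
\]
for the M-quantile range and the odds ratio of its levels.

\subsection{Dispersive order}

\begin{definition}
\begin{enumerate}
\item[(i)] A score function is \emph{subexponential} if $\liminf_{x\to\infty}x^{-1}\log\psi(x)=0$.
\item[(ii)] A score function has a \emph{log-concave derivative} if $\psi(x)=\int_0^xg(y)\,dy$ for an even, log-concave function $g:\mathbb R\to[0,\infty)$.
\end{enumerate}
\end{definition}

In (ii), $g$ is positive on an interval $(-\omega,\omega)$, $0<\omega\le\infty$, and may be taken to vanish elsewhere. Since $g\le g(0)$, such a score function is subexponential.

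\begin{theorem}\label{th-disp}
For a subexponential score function $\psi$, the following are equivalent:
\begin{enumerate}
\item[a)] $\psi$ is a multiple of the sign function or has a log-concave derivative.
\item[b)] $\M_{u,v}$ preserves $\le_{disp}$ whenever $u\le1/2\le v$.
\item[c)] $\M_{\alpha,1-\alpha}$ preserves $\le_{disp}$ for every $\alpha\in(0,1/2)$.
\item[d)] $\M_{u_n,v_n}$ preserves $\le_{disp}$ along some sequence of pairs with $K(u_n,v_n)\to1$.
\end{enumerate}
\end{theorem}

The main difficulty lies in the necessity of a). The next lemma supplies the counterexamples. Two distant atoms place the M-quantiles at prescribed points, and a third atom is then split to test the local shape of $\psi$.

\begin{lemma}\label{lem-key}
Let $\psi$ be subexponential, and let $\M_{u,v}$ preserve $\le_{disp}$. Put $K=K(u,v)$. Let $d>0$, and let $x>0$ be a continuity point of $\psi$ with $\psi(x)>K\psi(x-d)$. Then the functions $\phi_1=\psi_u$ and $\phi_2=\psi_v(\cdot-d)$ satisfy, for all $x'<x<x''$,
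\begin{equation}\label{key}
\{\phi_2(x)-\phi_2(x')\}\{\phi_1(x'')-\phi_1(x)\}\le\{\phi_2(x'')-\phi_2(x)\}\{\phi_1(x)-\phi_1(x')\}.
\end{equation}
\end{lemma}

\begin{proof}
Put $l_i=\phi_i(x)-\phi_i(x')\ge0$ and $r_i=\phi_i(x'')-\phi_i(x)\ge0$, and suppose that $l_2r_1>r_2l_1$. Choose $p\in(0,1)$ with $p/(1-p)$ slightly larger than $l_1/r_1$. Then, for some $\eta>0$,
\begin{equation}\label{split}
pr_1-(1-p)l_1>2\eta,\qquad pr_2-(1-p)l_2<-2\eta .
\end{equation}
The linear system
\[
\phi_1(x)+uB-(1-u)A=-\eta,\qquad \phi_2(x)+vB-(1-v)A=\eta
\]
has the solution
\begin{align*}
A&=\frac{v(\phi_1(x)+\eta)-u(\phi_2(x)-\eta)}{v-u},\\
B&=\frac{(1-v)(\phi_1(x)+\eta)-(1-u)(\phi_2(x)-\eta)}{v-u}.
\end{align*}
Both numbers are positive. For $x\le d$, this follows from $\phi_2(x)\le0<\phi_1(x)$. For $x>d$, it follows from $\psi(x)>K\psi(x-d)$.

Let $L=|x'|+|x''|+d$. We have
\[
\liminf_{M\to\infty}\frac{\psi(M+L+1)}{\psi(M-L-1)}=1,
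\]
since $\psi$ would otherwise not be subexponential. Moving each $M$ by less than $1$, we find a sequence $M\to\infty$ such that $\psi$ is continuous at $x\pm M$ and $\psi(M+y)/\psi(M)\to1$ for $|y|\le L$. With $\epsilon_y$ denoting unit mass at $y$, define
\begin{align*}
\nu&=\frac{A}{\psi(M)}\,\epsilon_{x-M}+\epsilon_x+\frac{B}{\psi(M)}\,\epsilon_{x+M},\\
\nu'&=\frac{A}{\psi(M)}\,\epsilon_{x'-M}+(1-p)\,\epsilon_{x'}+p\,\epsilon_{x''}+\frac{B}{\psi(M)}\,\epsilon_{x''+M}.
\end{align*}
Let $X$ and $Y$ have these distributions after normalization. The function $F_Y^{-1}-F_X^{-1}$ first takes the value $x'-x$ and then the value $x''-x$, so $X\le_{disp}Y$.

Along the chosen sequence, $\int\phi_1\,d\nu\to-\eta$ and $\int\phi_2\,d\nu\to\eta$. The limits for $\nu'$ are obtained by adding the respective expressions in \eqref{split}. For a sufficiently large $M$, therefore,
\[
\Lambda_{X,u}(0)<0<\Lambda_{X,v}(d),\qquad \Lambda_{Y,u}(0)>0>\Lambda_{Y,v}(d).
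\]
As $\psi$ is continuous at the atoms of $X$, we also have $\Lambda_{X,u}(-\varepsilon)<0$ for some $\varepsilon>0$. Lemma \ref{lem-approx} gives
\[
\limsup\M_{u,v}(Y^{(n)})\le d<d+\varepsilon\le\liminf\M_{u,v}(X^{(n)}),
\]
although $X^{(n)}\le_{disp}Y^{(n)}$. This is a contradiction.
\end{proof}

Write $I_h(x)=\psi(x+h)-\psi(x)$ for the increments of $\psi$.

\begin{lemma}\label{lem-cons}
Let $\psi$ be subexponential, let $\M_{u,v}$ preserve $\le_{disp}$, and put $K=K(u,v)$.
\begin{enumerate}
\item[(i)] $\psi$ is concave on $(0,\infty)$.
\item[(ii)] If $0<h<a<b$ and $\psi(b)>K\psi(a)$, then $I_h(a-h)\,I_h(b)\le I_h(a)\,I_h(b-h)$.
\item[(iii)] If $\psi(\infty)>K\psi(0+)$, then $\psi(0+)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x$ be a continuity point and $0<h<x$. With $d=2x$, $x'=x-h$ and $x''=x+h$, inequality \eqref{key} becomes $I_h(x)^2\le I_h(x-h)^2$, that is,
\[
\psi(x+h)+\psi(x-h)\le2\psi(x).
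\]
Letting $x\uparrow a>0$ with $h=2(a-x)$ shows that $\psi(a+)\le\psi(a-)$. So $\psi$ is continuous and midpoint concave on $(0,\infty)$, which proves (i).

Next, let $0<a<b$, $\psi(b)>K\psi(a)$ and $0<h<b$. With $x=b$, $d=b-a$, $x'=b-h$ and $x''=b+h$, inequality \eqref{key} reads
\begin{equation}\label{key2}
\{\psi_v(a)-\psi_v(a-h)\}\,I_h(b)\le v\,I_h(a)\,I_h(b-h).
\end{equation}
For $h<a$, this is (ii).

For (iii), choose $b$ with $K\psi(0+)<\psi(b)<\psi(\infty)$. By concavity, the right derivative $\psi'_+(b)$ is positive. For small $a$ and $h=2a$, the first factor in \eqref{key2} equals $\psi(a)$. Divide by $h$ and let $a\downarrow0$. Since $I_{2a}(a)\to0$, we obtain $\psi(0+)\psi'_+(b)\le0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-disp}]
The implications b)$\,\Rightarrow\,$c)$\,\Rightarrow\,$d) are immediate.

d)$\,\Rightarrow\,$a). Suppose that $\psi$ is not constant on $(0,\infty)$. By parts (i) and (iii) of Lemma \ref{lem-cons}, $\psi(x)=\int_0^xg$ for $x>0$, where $g=\psi'_+$ is decreasing. This function is positive on some interval $(0,\omega)$ and zero afterwards. Since $\psi$ is strictly increasing on $(0,\omega)$ and $K(u_n,v_n)\to1$, the inequality in Lemma \ref{lem-cons}(ii) holds for all $0<h<a<b<\omega$.

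Let $0<x<y<\omega$ and $h=(y-x)/(2n)$. Taking $a=x+jh$ and $b=a+h$ for $1\le j\le2n-1$ shows that the positive sequence $I_h(x+jh)$, $0\le j\le2n$, is log-concave. In particular,
\[
I_h(x)\,I_h(y)\le I_h\big((x+y)/2\big)^2 .
\]
Dividing by $h^2$ and letting $n\to\infty$, we see that $\log g$ is midpoint concave on $(0,\omega)$. Being monotone, it is concave, and so $g(0+)<\infty$. As $g$ is decreasing, its even extension is log-concave on $\mathbb R$.

a)$\,\Rightarrow\,$b). For quantiles, b) follows from the definition of $\le_{disp}$. Let $\psi$ have the log-concave derivative $g$, and let $X\le_{disp}Y$. By \eqref{equiv}, we may assume $m_X(1/2)=m_Y(1/2)=0$. It suffices to prove $m_Y(v)\ge m_X(v)$ for $v>1/2$, because the lower levels are then covered by $-X\le_{disp}-Y$.

Let $T=F_Y^{-1}\circ F_X$ and $\Delta=F_X-F_Y$. Since $T(x)-x$ is increasing, there is an $x_0\in[-\infty,\infty]$ with $\Delta\le0$ on $(-\infty,x_0)$ and $\Delta\ge0$ on $(x_0,\infty)$. If $T(0)=0$, we choose $x_0=0$. Put $t=m_X(v)>0$ and
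\[
w(x)=\begin{cases}(1-v)\,g(x-t),&x<t,\\ v\,g(x-t),&x\ge t.\end{cases}
\]
Log-concavity gives $g(x-t)g(y)\le g(x)g(y-t)$ for $x<y$. Since $v>1-v$, it follows that
\begin{equation}\label{tp2}
w(x)g(y)\le g(x)w(y),\qquad x<y .
\end{equation}
Let $G_-$ and $G_+$ be the integrals of $|\Delta|g$ to the left and to the right of $x_0$, and define $W_\pm$ in the same way from $|\Delta|w$. These are finite because $X,Y\in\F$, and Fubini's theorem yields
\[
G_+-G_-=E\psi(Y)-E\psi(X)=0,\qquad W_+-W_-=\Lambda_{Y,v}(t).
\]
Integrating \eqref{tp2} against $|\Delta(x)\Delta(y)|$ over $x<x_0<y$ gives $W_-G_+\le G_-W_+$. If $G_\pm>0$, then $W_-\le W_+$. If $G_\pm=0$, then $\Delta$ vanishes on $(-\omega,\omega)$, so that $T(0)=0$ and $x_0=0$. As $w$ vanishes on $(-\infty,-\omega]$, we then have $W_-=0$. In both cases $\Lambda_{Y,v}(t)\ge0$, which means $m_Y(v)\ge t$.
\end{proof}

\begin{remark}
Theorem \ref{th-disp} is reminiscent of the theorem of \cite{lt}, according to which log-concavity characterizes the distributions whose convolution preserves $\le_{disp}$. Our proof of a)$\,\Rightarrow\,$b) adapts the sign-change argument customary in that setting \citep{karlin,lmp}. The convolution theorem itself does not apply. If $\psi$ is continuous with $\psi(\infty)=1$, then $m_X(\alpha)$ is the $\alpha$-quantile of $X-Z_\alpha$, where $Z_\alpha$ is independent of $X$ with cdf $\psi_\alpha+1-\alpha$. This noise changes with the level. Even for the Huber score, its density is not log-concave unless $\alpha=1/2$.
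\end{remark}

\begin{remark}\label{rem-levels}
For a score function with log-concave derivative, the restriction $u\le1/2\le v$ in b) is necessary. Indeed, take $0<d<\omega$, $x'=-h$ and $x''=h$ in \eqref{key}, and let $x\downarrow0$. Dividing by $h\psi(h)$ and letting $h\downarrow0$ gives $u\,g(d)\le(1-u)\,g(d)$. Hence $u\le1/2$, and $v\ge1/2$ follows by reflection. Among subexponential score functions, only the quantiles therefore preserve $\le_{disp}$ at all pairs of levels.
\end{remark}

For many score functions, a single pair of levels already produces a violation.

\begin{corollary}\label{cor-single}
Let $\psi$ be subexponential, and let $\M_{u,v}$ preserve $\le_{disp}$ for one pair $u<v$.
\begin{enumerate}
\item[a)] If $\psi$ is unbounded, it is a multiple of the identity.
\item[b)] If $\psi$ is continuous at $0$ and is not linear on any neighbourhood of $0$, then it is bounded and $\psi(\infty)-\psi(x)=O(e^{-\lambda x})$ as $x\to\infty$, for some $\lambda>0$.
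\end{enumerate}
\end{corollary}

\begin{proof}
By concavity, $I_h(a)\le I_h(a-h)$ for $0<h<a$. Suppose that this is strict for some $a,h$ with $K\psi(a)<\psi(\infty)$. Lemma \ref{lem-cons}(ii) then gives a $\theta<1$ with $I_h(b)\le\theta I_h(b-h)$ for all large $b$. Thus $\psi$ converges to a finite limit at an exponential rate. Under the assumptions of b), such $a,h$ exist. Under the assumption of a), they cannot exist, so $\psi$ is affine on $(0,\infty)$. It is linear by Lemma \ref{lem-cons}(iii).
\end{proof}

\subsection{Dilation order}

The dilation order is weaker than the dispersive order and hence harder to preserve. Here, one pair of levels decides the matter, and no growth condition is needed.

\begin{theorem}\label{th-dil}
Let $\psi$ be a score function and $0<u<v<1$. Then $\M_{u,v}$ preserves $\le_{dil}$ if, and only if, $\psi$ is a multiple of the identity and $u\le1/2\le v$.
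\end{theorem}

\begin{proof}
Sufficiency is known; see \cite{bellini} and \citet[Thm.~9]{ek23}. Assume that $\M_{u,v}$ preserves $\le_{dil}$, and write $t_1=m_{F_c}(u)$, $t_2=m_{F_c}(v)$. By Lemma \ref{lem-if}, the influence function of $\M_{u,v}$ at $F_c$ is a positive multiple of
\[
\Phi_c(x)=\theta_c\,\psi_v(x-t_2)-(1-\theta_c)\,\psi_u(x-t_1),\qquad 0<\theta_c<1 .
\]
The convex order is closed under mixtures. Thus $G\le_{cx}G'$ implies $\int\Phi_c\,dG\le\int\Phi_c\,dG'$, first within $\mathcal C$ and then, by mixing, for all atomless distributions with compact support. Apply this to $x+hU$ and $x+hU+aS$, where $U$ is uniform on $(0,1)$ and $S$ is an independent symmetric random sign. It follows that the continuous function $x\mapsto E\Phi_c(x+hU)$ is convex. Letting $h\downarrow0$ shows that $x\mapsto\Phi_c(x+)$ is convex.

Now let $c\to0$ along a sequence for which $\theta_c\to\theta\in[0,1]$. At every continuity point $x$ of $\psi$,
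\[
\Phi_c(x+)\to\begin{cases}\{\theta v-(1-\theta)u\}\,\psi(x),&x>0,\\ \{(1-\theta)(1-u)-\theta(1-v)\}\,\psi(|x|),&x<0.\end{cases}
\]
The first coefficient is positive if $\theta\ge1/2$, and the second if $\theta\le1/2$. Hence $\psi$ satisfies the convexity inequality on its positive continuity points. Its difference quotients over these points are then locally bounded, so $\psi$ is continuous and convex on $(0,\infty)$. A jump of $\psi$ at $0$ would give the convex function $\Phi_c(\cdot\,+)$ a jump at $t_2$. Therefore $\psi$ is continuous, and every $\Phi_c$ is convex.

On $[t_1,t_2]$, we have
\[
\Phi_c(x)=-\theta_c(1-v)\,\psi(t_2-x)-(1-\theta_c)u\,\psi(x-t_1).
\]
Both summands are concave and their sum is convex, so both are affine. Thus
\[
a^*=\sup\{a:\psi\text{ is linear on }[0,a]\}>0 .
\]
Suppose that $a^*<\infty$, and choose $c$ so small that $d=t_2-t_1<a^*$. On $[t_2,t_2+a^*]$, the first term of $\Phi_c$ is affine, so the second is convex. Hence $\psi$ is concave as well as convex on $[d,d+a^*]$. It is then linear on $[0,d+a^*]$, contrary to the definition of $a^*$.

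We may therefore take $\psi(x)=x$. The slope of $\Phi_c$ then changes by $(1-\theta_c)(1-2u)$ at $t_1$ and by $\theta_c(2v-1)$ at $t_2$. Convexity gives $u\le1/2\le v$.
\end{proof}

\section{Results for specific score functions}\label{sec-ex}

\subsection{Standard score functions}

Table \ref{tab} collects the consequences of Theorems \ref{th-skew}, \ref{th-disp} and \ref{th-dil}, Remark \ref{rem-levels} and Corollary \ref{cor-single}. The derivatives of the Huber and logistic scores are the indicator of an interval and $\cosh^{-2}$, both of which are log-concave. The pseudo-Huber and Fair scores approach their limits only polynomially, and so Corollary \ref{cor-single}b) excludes them. The last two rows are excluded by Corollary \ref{cor-single}a). In particular, the way in which Huber's function is smoothed decides whether the dispersive order is preserved.

\begin{table}[ht]
\centering\small
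\begin{tabular}{llccc}
\toprule
 & $\psi(x)$, $x>0$ & $\le_{disp}$ & $\le_{dil}$ & $\le_c$\\
\midrule
quantile & $1$ & all & none & yes\\
expectile & $x$ & $u\le\frac12\le v$ & $u\le\frac12\le v$ & yes\\
Huber & $\min\{x,\kappa\}$ & $u\le\frac12\le v$ & none & no\\
logistic & $\tanh x$ & $u\le\frac12\le v$ & none & no\\
pseudo-Huber & $x/\sqrt{1+x^2}$ & none & none & no\\
Fair & $x/(1+x)$ & none & none & no\\
$L^p$, $p>1$, $p\ne2$ & $x^{p-1}$ & none & none & no\\
quantile--expectile hybrid & $1+\kappa x$ & none & none & no\\
\bottomrule
\end{tabular}
\caption{\label{tab}Pairs $u<v$ for which $\M_{u,v}$ preserves the two dispersion orders, and preservation of $\le_c$ by the skewness at any given levels $(\alpha,1/2,1-\alpha)$. Here, $\kappa>0$.}
\end{table}

\begin{example}
Formula \eqref{tz} shows that the violations for $L^p$-quantiles can be substantial. Consider the levels $1/4,1/2,3/4$ and the variables $W_{z,M}$ in the limit $M\to\infty$. Increasing $z$ stretches the left tail, which should increase dispersion and decrease skewness.

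For $p=3/2$, the three M-quantiles are $(1/9,1,9)$ as $z\to0$, and $(0,4/9,64/9)$ for $z=1/3$. The range falls from $80/9$ to $64/9$, and the skewness rises from $4/5$ to $7/8$. For $p=3$ and $z=3/4$, the M-quantiles are $(-\sqrt5/2,1/2,3/2)$. The skewness is $2-\sqrt5<0$, although $W_{3/4,M}$ is an increasing convex transform of the symmetric variable $W_{1,M}$.
\end{example}

\subsection{Exponential growth}

The derivative of $\sinh$ is not log-concave. The next result therefore shows that Theorem \ref{th-disp} becomes false if its growth condition is relaxed to $\psi(x)=O(e^{\lambda x})$, however small $\lambda>0$ may be.

\begin{proposition}\label{prop-sinh}
For $\psi(x)=\sinh(\lambda x)$, $\lambda>0$, the range $\M_{u,v}$ preserves $\le_{disp}$ whenever $u\le1/2\le v$.
\end{proposition}

\begin{proof}
After rescaling, $\lambda=1$. Let $X\le_{disp}Y$ with $m_X(1/2)=m_Y(1/2)=0$. We may take $Y=X+V$, where $V$ is an increasing function of $X$. The centring means that $Ee^X=Ee^{-X}=:C_X$. Put $P_X(t)=E\sinh((X-t)_+)/C_X$, and define $C_Y$, $P_Y$ likewise. Since $E\sinh(X-t)=-C_X\sinh t$,
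\begin{equation}\label{sinh}
P_{-X}(-t)=P_X(t)+\sinh t,\qquad
\frac{\Lambda_{X,\alpha}(t)}{C_X}=(2\alpha-1)P_X(t)-(1-\alpha)\sinh t .
\end{equation}
By the second identity, it suffices to show $P_X(t)\le P_Y(t)$ for every $t$.

Suppose first that $V\ge0$ on $\{X>t\}$. From $\sinh(a+h)\ge e^h\sinh a$ for $h\ge0$, we get
\[
\sinh((Y-t)_+)\ge e^V\sinh((X-t)_+).
\]
The function $\phi(x)=e^{-x}\sinh((x-t)_+)$ is bounded and increasing. Let $\tilde E$ denote expectation under the probability measure with density $e^X/C_X$. Chebyshev's inequality for increasing functions gives
\[
\frac{C_Y}{C_X}P_Y(t)\ge\tilde E\big[e^V\phi(X)\big]\ge\tilde Ee^V\cdot\tilde E\phi(X)=\frac{C_Y}{C_X}P_X(t).
\]
In the remaining case, $V\le0$ on $\{X<t\}$. The same argument then applies to $-X$, $-Y$ and $-t$, and the first identity in \eqref{sinh} completes the proof.
\end{proof}

We do not determine all score functions of exponential growth with this property. Nor do we have an exact criterion for a bounded score function at one fixed pair of levels.

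\section{Scale measures between the interexpectile and interquantile ranges}\label{sec-scale}

Let $\psi$ be bounded with a log-concave derivative $g$, for instance the Huber score, and fix $\alpha\in(0,1/2)$. Membership in $\F$ then involves no moment condition. The range $\M_{\alpha,1-\alpha}$ satisfies D2, but it is not scale equivariant. Standardizing by an unrelated scale measure would take us outside the scope of Theorem \ref{th-disp}. Instead, we let the range determine its own scale. For $b>0$, define
\[
c_b(X)=\sup\{c>0:\M_{\alpha,1-\alpha}(cX)\le b\},\qquad\delta_b(X)=\frac{b}{c_b(X)} .
\]
Denote by $\mathcal Q_\alpha$ and $\mathcal E_\alpha$ the interquantile and interexpectile ranges at the levels $\alpha$ and $1-\alpha$.

\begin{corollary}
Let $\psi$ be bounded with a log-concave derivative, and let $X\in\F$.
\begin{enumerate}
\item[a)] $\delta_b$ is finite and positive on $\F$ and satisfies D1 and D2.
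\item[b)] $\delta_b(X)\to\mathcal Q_\alpha(X)$ as $b\to\infty$. If $E|X|<\infty$, then $\delta_b(X)\to\mathcal E_\alpha(X)$ as $b\to0$.
\item[c)] $\delta_b$ is bounded above on the set of all mixtures $(1-\varepsilon)F_X+\varepsilon G$ in $\F$, for any fixed $\varepsilon\in(0,1)$ with
\[
\frac{\varepsilon}{1-\varepsilon}<\frac{\alpha\,\psi(b/2)}{(1-\alpha)\,\psi(\infty)} .
\]
\end{enumerate}
\end{corollary}

\begin{proof}
The function $\rho_X(c)=\M_{\alpha,1-\alpha}(cX)$ is positive and continuous, and it is increasing by Theorem \ref{th-disp}. For any level $\tau$, dominated convergence gives
\begin{align*}
E\psi_\tau(cX-t)&\to\psi_\tau(-t)&&(c\to0),\\
E\psi_\tau(c(X-t))&\to\psi(\infty)\{\tau-F_X(t)\}&&(c\to\infty),\\
c^{-1}E\psi_\tau(c(X-t))&\to g(0)\{\tau E(X-t)_+-(1-\tau)E(t-X)_+\}&&(c\to0),
\end{align*}
where the last line requires $E|X|<\infty$. In each case the zeros converge. Thus $\rho_X(0+)=0$, and $\rho_X(c)/c$ tends to $\mathcal Q_\alpha(X)>0$ as $c\to\infty$ and, for integrable $X$, to $\mathcal E_\alpha(X)$ as $c\to0$.

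It follows that $0<c_b<\infty$ and $\delta_b(X)=\rho_X(c_b)/c_b$. Moreover, $c_b$ tends to $0$ and to $\infty$ together with $b$, which proves b). Property D1 follows from $\rho_{aX+d}(c)=\rho_X(|a|c)$. If $X\le_{disp}Y$, then $\rho_X\le\rho_Y$ by Theorem \ref{th-disp}, and this gives D2.

For c), let $X'$ have the contaminated distribution. Then
\[
\Lambda_{cX',1-\alpha}(b/2)\le(1-\varepsilon)E\psi_{1-\alpha}(cX-b/2)+\varepsilon(1-\alpha)\psi(\infty).
\]
The right-hand side does not depend on $G$. As $c\to0$, it tends to
\[
-(1-\varepsilon)\alpha\,\psi(b/2)+\varepsilon(1-\alpha)\psi(\infty)<0 .
\]
In the same way, $\Lambda_{cX',\alpha}(-b/2)>0$ for small $c$, uniformly in $G$. Hence there is a $c_0>0$ with $\rho_{X'}(c_0)<b$ for all $G$, and so $\delta_b(X')\le b/c_0$.
\end{proof}

\end{document}
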